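\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\EPR}{EPR}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\mean}{\mathbb{E}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\loccto}[1][]{\xrightarrow{\textnormal{LOCC}}_{#1}}

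\title{Reversible entanglement without flags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All asymptotic entanglement measures agree on a bipartite state whose distillable entanglement equals its entanglement cost. It has long been conjectured that this happens only for flagged states, a single copy of which can be turned into known pure states, without losing entanglement, by local operations and classical communication. We give an explicit counterexample on $\complexes^{13}\otimes\complexes^{23}$. One copy can be prepared from one EPR pair, and $n+O(\log(1/\epsilon))$ copies yield $n$ EPR pairs with error $\epsilon$. However, the error in converting $n$ copies into $n$ EPR pairs is bounded below by a positive constant independent of $n$, even if EPR pairs can be borrowed. For $2L$ parties we construct a state that is asymptotically equivalent to one GHZ state, although a small constant times $L$ copies of it improve the achievable GHZ fidelity only by a factor $1+2^{-\Omega(L)}$.
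\end{abstract}

\section{Introduction}

According to the uniqueness theorem, every normalized measure of entanglement that is suitable for asymptotic transformations by local operations and classical communication (LOCC) assigns the same value to a bipartite pure state \cite{popescu1997,donald2002}. On a mixed state such a measure is only confined to the interval between the distillable entanglement $E_D$ and the entanglement cost $E_C$. Vrana \cite{vrana2021} proved that this interval is optimal: on a distillable state, both endpoints are attained by fully additive measures. A distillable state therefore has a unique amount of entanglement precisely when it is \emph{reversible}, i.e.\ when $E_D=E_C$. It is natural to ask how far beyond pure states this uniqueness extends.

There is an evident source of reversible mixed states. If the parties can find out which component of a mixture they hold, without damaging it, then they can proceed as for pure states. In 1998 P., R.\ and M.~Horodecki conjectured that certain mixtures of this kind are the only reversible states \cite[Conjecture 2]{horodecki1998}. Versions of this class were later studied under the names quasi-pure \cite{vollbrecht2004}, pseudo-pure \cite{cornelio2011} and LOCC-flagged \cite{chitambar2015}, and in \cite{cornelio2011} the conjecture is described as widely believed. We will use a notion that contains all these classes. A state is \emph{flagged} if LOCC can convert a single copy, with arbitrarily small error, into known pure states whose mean entanglement is $E_C$ (Definition~\ref{def:flagged}).

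The evidence so far has supported the conjecture. It holds in a symmetric family of maximally correlated states \cite{vollbrecht2004}, bound entangled states are irreversible \cite{yang2005}, and further families were treated in \cite{cornelio2011}. Very recently, it was shown in \cite{characterizing2026} that the entanglement cost of every reversible state equals its single-copy entanglement of formation. The same paper classifies the reversible states with a local dimension at most $3$, of rank at most $2$, or of nullity at most $9$ (see also \cite{qubitqudit2026}).

Our main result is that the conjecture is false. It stays false if one allows any finite number of copies, together with borrowed Einstein--Podolsky--Rosen (EPR) pairs. Below, $\loccto[\epsilon]$ denotes an LOCC transformation with error at most $\epsilon$ in the purified distance.

\begin{theorem}\label{thm:main}
There is a state $\rho$ of rank $25$ on $\complexes^{13}\otimes\complexes^{23}$ and a constant $c>0$ such that, for all integers $n,\ell\ge1$ and $m\ge0$,
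\begin{enumerate}
\item\label{it:formation} $\EPR\loccto\rho$,
\item\label{it:distillation} $\rho^{\otimes(n+3\ell)}\loccto[\epsilon]\EPR^{\otimes n}$ with $\epsilon=2^{1-\ell/2}$,
\item\label{it:gap} if $\rho^{\otimes n}\otimes\EPR^{\otimes m}\loccto[\epsilon]\EPR^{\otimes(n+m)}$, then $\epsilon\ge c$.
\end{enumerate}
In particular $E_D(\rho)=E_C(\rho)=1$, but none of the states $\rho^{\otimes n}\otimes\EPR^{\otimes m}$ is flagged.
\end{theorem}

Thus a cycle of preparation and distillation with small error must lose entanglement, but the loss is paid only once, however many copies are processed. The constant $c$ given by our proof is very small. With more parties the effect can be amplified, until a few copies of the state are almost useless for producing Greenberger--Horne--Zeilinger (GHZ) states.

\begin{theorem}\label{thm:many}
There is a constant $\lambda\in(0,1)$ with the following property. For every $L\ge2$ there is a $2L$-partite state $\rho_L$ with local dimensions at most $23$ and an integer $C_L$ such that, for all integers $n,\ell,r\ge1$ and $m\ge0$,
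\begin{enumerate}
\item $\GHZ\loccto\rho_L$,
\item $\rho_L^{\otimes(n+C_L\ell)}\loccto[\epsilon]\GHZ^{\otimes n}$ with $\epsilon=(L+1)2^{-\ell/2}$,
\item\label{it:manygap} if $\rho_L^{\otimes n}\otimes\GHZ^{\otimes m}\loccto\sigma$, then the fidelity satisfies
\begin{equation}\label{eq:manybound}
F(\sigma,\GHZ^{\otimes r})^2\le 2^{m-r}\left(1+2^n\lambda^{L-2}\right).
\end{equation}
\end{enumerate}
\end{theorem}

For $r\ge m$ the value $2^{m-r}$ is attained without using $\rho_L$ at all. In particular, one copy of $\rho_L$ gives a GHZ state with squared fidelity at most $\frac12+\lambda^{L-2}$, where a product state gives $\frac12$. Nevertheless, every asymptotic entanglement measure takes the same value on $\rho_L$ as on the GHZ state.

The construction combines two known phenomena. The first concerns a ``tag'' held by Bob, whose state is a function of a variable held by Alice. Such a tag cannot always be erased coherently by a measurement and classical feedback \cite{landau1993,gregoratti2003,buscemi2005}, whereas a random measurement on many copies erases it at a vanishing cost per copy \cite{smolin2005,horodecki2007}. This alone gives no counterexample, because Alice could simply announce which tag is present. We prevent that with a form of nonlocality without entanglement \cite{bennett1999}. The mixture has additional components which force Alice to make a measurement that can merge the different values of her variable. This measurement is harmless only after the tags have been erased.

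In Section~\ref{sec:reversible} we define the states and show that they are reversible. In Section~\ref{sec:lossless} we prove the lower bound on the error and complete the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:many} is deduced from it in Section~\ref{sec:many}.

\section{Notations}\label{sec:notations}

Hilbert spaces are finite dimensional and $\log$ is the binary logarithm. A unit vector and the corresponding state are denoted by the same symbol. We write $\Phi_d=d^{-1/2}\sum_j\ket{jj}$ for the maximally entangled vector of Schmidt rank $d$, $\EPR=\Phi_2$, and $\GHZ=(\ket{0\ldots0}+\ket{1\ldots1})/\sqrt2$. The fidelity is $F(\rho,\sigma)=\Tr|\sqrt\rho\sqrt\sigma|$ and the purified distance is $\sqrt{1-F^2}$. As in \cite{vrana2021}, $\rho\loccto[\epsilon]\sigma$ means that some LOCC channel maps $\rho$ to a state at distance at most $\epsilon$ from $\sigma$, and the subscript is omitted when $\epsilon=0$. The error of a composite transformation is at most the sum of the errors.

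A \emph{protocol} is a finite rooted tree. At each inner node one party performs a local measurement with one Kraus operator for each child, and announces the outcome. Local dimensions may change along the way. For two parties, the operator accumulated on the path to a node $\nu$ has the form $A_\nu\otimes B_\nu$. Leaves are denoted by $y$, so that
\begin{equation}\label{eq:completeness}
\sum_yA_y^*A_y\otimes B_y^*B_y=I.
\end{equation}
Every LOCC channel, including those with unboundedly many rounds, is a limit of channels implemented by such protocols \cite{chitambar2014}. It therefore suffices to prove our bounds for protocols, and they then hold on the closure of LOCC.

\begin{definition}\label{def:flagged}
A bipartite state $\sigma$ is \emph{flagged} if there is a finite ensemble $(r_j,\chi_j)_j$ of pure states with mean entropy of entanglement $E_C(\sigma)$ such that, for every $\epsilon>0$,
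\begin{equation}
\sigma\loccto[\epsilon]\sum_jr_j\ketbra{jj}{jj}\otimes\ketbra{\chi_j}{\chi_j}.
\end{equation}
\end{definition}

By an asymptotic entanglement measure we mean an element of the set $\mathcal{F}_k$ of \cite{vrana2021}. These are the functions $E$ on $k$-partite states that are fully additive, equal to $1$ on $\GHZ$, and monotone under asymptotic LOCC transformations. It is shown there that the optimal rate from $\rho$ to $\sigma$, with sublinear quantum communication allowed, is the infimum of $E(\rho)/E(\sigma)$ over the $E\in\mathcal{F}_k$ with $E(\sigma)\neq0$. Hence the first two parts of our theorems imply that all these measures equal $1$ on $\rho$ and on $\rho_L$. Our proofs do not use this characterization.

\section{Reversibility by erasure}\label{sec:reversible}

We start with two parties. Alice's space is $\mathcal{A}_0\oplus\mathcal{A}_1$ and Bob's is $\mathcal{B}_0\oplus\mathcal{B}_1$, where
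\begin{align}
\mathcal{A}_0&=\lspan\{e_1,\ldots,e_5,f\}, & \mathcal{B}_0&=\lspan\{\ket0,\ket2,\ldots,\ket{20}\},\\
\mathcal{A}_1&=\lspan\{e'_1,\ldots,e'_5,g,h\}, & \mathcal{B}_1&=\lspan\{\ket1,\ket3,\ldots,\ket{19}\}\oplus\mathcal{T}.
\end{align}
The listed vectors are orthonormal and $\mathcal{T}=\complexes^2$, so the local dimensions are $13$ and $23$. Let
\begin{equation}
p=\frac1{\sqrt5}\sum_{x=1}^5e_x,\qquad p'=\frac1{\sqrt5}\sum_{x=1}^5e'_x,
\end{equation}
and let $q_1,\ldots,q_{10}$ be the vectors $(e_x-e_{x'})/\sqrt2$ with $x<x'$, in any order. Each $q_l$ is orthogonal to $p$.

The \emph{tags} are unit vectors $t_1,\ldots,t_5\in\mathcal{T}$ whose Bloch vectors are the two poles and the vertices of an equilateral triangle on the equator. No four of these points lie in a plane. Therefore any four of the projections $\ketbra{t_x}{t_x}$ span the space of operators on $\mathcal{T}$.

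For $w\in\{1,\ldots,25\}$ and $i\in\{0,1\}$ we define $a_w^i\in\mathcal{A}_i$ and $b_w^i\in\mathcal{B}_i$ by the table
\begin{equation}\label{eq:table}
\begin{array}{ll|cc|cc}
w & & a_w^0 & b_w^0 & a_w^1 & b_w^1\\ \hline
1 & & f & \ket0 & g & \ket1\\
2l & (1\le l\le10) & q_l & \ket{2l} & h & \ket{2l-1}\\
2l+1 & (1\le l\le9) & p & \ket{2l} & g & \ket{2l+1}\\
20+x & (1\le x\le5) & e_x & \ket0 & e'_x & t_x
\end{array}
\end{equation}
and put $\xi_w^i=a_w^i\otimes b_w^i$. For $w\le20$ Bob's two vectors are $\ket{w-1}$ and $\ket w$, so these rows are the edges of a path on his side. The last five rows carry the tags.

\begin{definition}
Let $\psi_w=(\xi_w^0+\xi_w^1)/\sqrt2$ and $\rho=\frac1{25}\sum_w\ketbra{\psi_w}{\psi_w}$. For $L\ge1$ separate pairs of parties, let $\rho_L$ be the uniform mixture of the vectors
\begin{equation}\label{eq:components}
\frac1{\sqrt2}\sum_{i=0}^1\xi_{w_1}^i\otimes\cdots\otimes\xi_{w_L}^i,\qquad w_1,\ldots,w_L\in\{1,\ldots,25\},
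\end{equation}
so that $\rho_1=\rho$. We denote by $\tilde\rho_L$ the state obtained in the same way after replacing every tag in \eqref{eq:table} by $t_1$.
\end{definition}

The vectors $\psi_w$ are orthonormal, so $\rho$ has rank $25$. Each vector \eqref{eq:components} is the image of $\GHZ$ under local isometries. Choosing the labels at random gives
\begin{equation}\label{eq:formation}
\GHZ\loccto\rho_L,
\end{equation}
which is the first part of both theorems. For the opposite direction we first consider the case of equal tags.

\begin{lemma}\label{lem:untagged}
We have $\tilde\rho_L\loccto\GHZ$. Moreover, LOCC transforms one copy of $\rho_L$ into an exact GHZ state with probability $(4/5)^L$, and the parties know whether they have succeeded.
\end{lemma}
\begin{proof}
Each pair runs the following protocol. Alice measures the projection $\Pi$ onto $\lspan\{p,f,p',g\}$. If the outcome is $\Pi$, then Bob measures according to the decomposition
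\begin{equation}
\lspan\{\ket0,\ket1\}\oplus\mathcal{T},\quad\lspan\{\ket2,\ket3\},\quad\ldots,\quad\lspan\{\ket{18},\ket{19}\},\quad\lspan\{\ket{20}\},
\end{equation}
and if he finds the first subspace, Alice measures the projection onto $\lspan\{f,g\}$. If her first outcome is $I-\Pi$, then Bob uses instead the decomposition
\begin{equation}
\lspan\{\ket0\}\oplus\mathcal{T},\quad\lspan\{\ket1,\ket2\},\quad\ldots,\quad\lspan\{\ket{19},\ket{20}\}.
\end{equation}

Let $w\le20$. Both $a_w^0$ and $a_w^1$ lie in the range of $\Pi$ when $w$ is odd, and in its kernel when $w$ is even. Consequently all the outcomes are certain, they are the same for $\xi_w^0$ and $\xi_w^1$, and these vectors are left unchanged. The sequence of outcomes cannot occur for any other label. The parties thus learn $w$, and can map $\xi_w^i$ to $\ket{ii}$.

Now let $w=20+x$. Bob finds the first subspace, and Alice does not find $\lspan\{f,g\}$, so they learn that $w>20$. Identify $\lspan\{e_1,\ldots,e_5,e'_1,\ldots,e'_5\}$ with $\complexes^5\otimes\complexes^2$ by $e_x=\ket x\ket0$ and $e'_x=\ket x\ket1$. On this space $\Pi$ acts only on the first factor, which Alice now measures and discards. If all the tags are $t_1$, then Bob maps $\ket0$ and $t_1$ to the two basis vectors of a qubit.

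When the tags are equal, every Kraus operator of this protocol therefore maps $\xi_w^i$ to a multiple of $\ket{ii}$, with a coefficient that does not depend on $i$. This proves the first claim. With the original tags the same holds for $w\le20$, and all $L$ labels are in this range with probability $(4/5)^L$.
\end{proof}

The next lemma removes the tags. It is a one-shot case of state merging at zero conditional entropy \cite{horodecki2007}, and the method is the random measurement of \cite{smolin2005,horodecki2007}. We include a proof because we need a cost that does not depend on the dimension.

\begin{lemma}\label{lem:erasure}
Let $(Z_z)_z$ be projections on Alice's space that sum to the identity, let $(s_z)_z$ be unit vectors in a register held by Bob, and let $\ell\ge1$. There is a protocol between Alice and Bob which, for every unit vector $\psi$ shared by them and any further parties, achieves
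\begin{equation}
\Big(\sum_zZ_z\psi\otimes s_z\Big)\otimes\EPR^{\otimes\ell}\loccto[2^{-\ell/2}]\psi.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the register consists of $N\ge\ell$ qubits. Let $G$ be the matrix formed by the first $2^\ell$ rows of a uniformly random Clifford unitary, multiplied by $2^{(N-\ell)/2}$. The Clifford group reproduces the first two moments of the Haar measure \cite{dankert2009}. Hence $\mean G^*G=I$, and for every unit vector $s$
\begin{equation}
\mean\norm{Gs}^4=4^{N-\ell}\frac{2^\ell(2^\ell+1)}{2^N(2^N+1)}\le1+2^{-\ell}.
\end{equation}
H\"older's inequality gives $1=\mean\norm{Gs}^2\le(\mean\norm{Gs})^{2/3}(\mean\norm{Gs}^4)^{1/3}$, and therefore $\mean\norm{Gs}\ge(1+2^{-\ell})^{-1/2}$.

Bob performs the measurement whose Kraus operators are the possible matrices $G$, each multiplied by the square root of its probability. He announces the outcome and teleports the $\ell$ output qubits to Alice. Controlled on $Z_z$, she applies to them a unitary that maps $Gs_z$ to $\norm{Gs_z}\ket{0\ldots0}$, and then discards them. The remaining unnormalized vector is $\sum_z\norm{Gs_z}Z_z\psi$. The squared fidelity of the output with $\psi$ is thus
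\begin{equation}
\mean\Big(\sum_z\norm{Z_z\psi}^2\norm{Gs_z}\Big)^2\ge\Big(\sum_z\norm{Z_z\psi}^2\mean\norm{Gs_z}\Big)^2\ge\frac1{1+2^{-\ell}}\ge1-2^{-\ell},
\end{equation}
as claimed.
\end{proof}

We can now prove the second part of both theorems.

\begin{proposition}\label{prop:distillation}
For every $L\ge1$ there is an integer $C_L$, with $C_1=3$, such that for all $n,\ell\ge1$
\begin{equation}
\rho_L^{\otimes(n+C_L\ell)}\loccto[(L+1)2^{-\ell/2}]\GHZ^{\otimes n}.
\end{equation}
\end{proposition}
\begin{proof}
Choose $C_L$ so that $(1-\frac12(4/5)^L)^{C_L}\le2^{-L-1}$. Since $(3/5)^3<1/4$, we can take $C_1=3$. Apply the second part of Lemma~\ref{lem:untagged} to $C_L\ell$ copies. The number $S$ of successes satisfies
\begin{equation}
\Pr(S<L\ell)\le2^{L\ell}\mean2^{-S}\le2^{-\ell}.
\end{equation}
A GHZ state can be converted into an EPR pair between any two parties. With error at most $2^{-\ell/2}$ we have therefore supplied each of the $L$ pairs of parties with $\ell$ EPR pairs.

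On each of the other $n$ copies, every Bob moves his tag into a new qubit by the isometry
\begin{equation}
\ket j\mapsto\ket j\otimes t_1\quad(0\le j\le20),\qquad t\mapsto t_1\otimes t\quad(t\in\mathcal{T}).
\end{equation}
Let $Z_x=\ketbra{e'_x}{e'_x}$ for $2\le x\le5$ and $Z_1=I-Z_2-\cdots-Z_5$. The isometry maps $\xi_w^i$ to $\sum_xZ_x\tilde\xi_w^i\otimes t_x$, where $\tilde\xi_w^i$ is $\xi_w^i$ with its tag, if it has one, replaced by $t_1$. Each pair can thus apply Lemma~\ref{lem:erasure} once to all $n$ copies, with the projections $Z_{x_1}\otimes\cdots\otimes Z_{x_n}$ and the vectors $t_{x_1}\otimes\cdots\otimes t_{x_n}$. This maps every component of $\rho_L^{\otimes n}$ to the corresponding component of $\tilde\rho_L^{\otimes n}$, with error at most $L2^{-\ell/2}$. By joint concavity of the fidelity the same bound holds for the mixture. The first part of Lemma~\ref{lem:untagged} completes the transformation.
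\end{proof}

\section{Transformations without loss}\label{sec:lossless}

By \eqref{eq:formation}, additional copies of $\rho$ are no more useful than EPR pairs. We can therefore work with a single copy, provided that our bound is uniform in the amount of borrowed entanglement.

\begin{proposition}\label{prop:gap}
There is a constant $c>0$ such that, for every $K\ge1$, $\rho\otimes\Phi_K\loccto[\epsilon]\Phi_{2K}$ implies $\epsilon\ge c$.
\end{proposition}

Throughout this section we fix a protocol that achieves this transformation with error $\epsilon$. The constants in $O(\cdot)$ are absolute: they depend neither on $K$ nor on the protocol.

We will examine how the protocol behaves on product inputs. For a node $\nu$ and local vectors $a,b$ let
\begin{equation}
u_\nu(a)=\frac1K\Tr A_\nu(\ketbra aa\otimes I_K)A_\nu^*,\qquad v_\nu(b)=\frac1K\Tr B_\nu(\ketbra bb\otimes I_K)B_\nu^*.
\end{equation}
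These are nonnegative quadratic forms, equal to $1$ on unit vectors at the root. If Alice measures at $\nu$, then $u_\nu$ is the sum of the forms $u_\mu$ of the children $\mu$, and $v_\mu=v_\nu$. If Bob measures, the roles are exchanged.

By a \emph{table} we mean a nonnegative function $P(a,b)$, where $a$ and $b$ range over Alice's and Bob's vectors in \eqref{eq:table}. We abbreviate the argument $\ket j$ to $j$. Each node has the table $P_\nu(a,b)=u_\nu(a)v_\nu(b)$, which we write as $u_\nu\otimes v_\nu$. It is the sum of the tables of the leaves below $\nu$. Define
\begin{align}
\Gamma_1(P)&=\sum_{w=1}^{20}\sum_{i=0}^1\Big(|P(a_w^0,b_w^i)-P(a_w^1,b_w^i)|+|P(a_w^i,b_w^0)-P(a_w^i,b_w^1)|\Big),\\
\Gamma_2(P)&=\max\Big\{0,\;P(p,0)-7\sum_{l=1}^{10}P(q_l,0)\Big\},\\
\Gamma_3(P)&=\min_{1\le l\le10}P(q_l,0).
\end{align}
All three functions are nonnegative and positively homogeneous. The first two are also subadditive. We will show that a small error makes all three small on the leaves, and that this is incompatible with the tree structure.

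In the next two lemmas $D=2K$. For matrices of any size we use the rescaled trace $\tau=\Tr/D$ and the rescaled norms $\norm[1]{X}=\tau(|X|)$ and $\norm[2]{X}=\tau(X^*X)^{1/2}$. Let $U_w$ and $V_w$ be the isometries on $\complexes^D=\complexes^2\otimes\complexes^K$ given by $\ket i\mapsto a_w^i$ and $\ket i\mapsto b_w^i$ on the first factor and by the identity on the second. Then $\psi_w\otimes\Phi_K=(U_w\otimes V_w)\Phi_D$. For a leaf $y$ put
\begin{align}
\alpha_{w,y}&=\norm[2]{A_yU_w}^2=\tfrac12\big(u_y(a_w^0)+u_y(a_w^1)\big), & d^A_{w,y}&=\norm[1]{U_w^*A_y^*A_yU_w-\alpha_{w,y}I},\\
\beta_{w,y}&=\norm[2]{B_yV_w}^2=\tfrac12\big(v_y(b_w^0)+v_y(b_w^1)\big), & d^B_{w,y}&=\norm[1]{V_w^*B_y^*B_yV_w-\beta_{w,y}I}.
\end{align}
Testing against $(\ketbra00-\ketbra11)\otimes I_K$ shows that
\begin{equation}\label{eq:diagonal}
|u_y(a_w^0)-u_y(a_w^1)|\le2d^A_{w,y},\qquad|v_y(b_w^0)-v_y(b_w^1)|\le2d^B_{w,y}.
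\end{equation}
The first lemma says that the local operators are nearly proportional to isometries on the supports of each component.

\begin{lemma}\label{lem:isometric}
For every $w$ we have $\sum_y\beta_{w,y}d^A_{w,y}\le15\epsilon$ and $\sum_y\alpha_{w,y}d^B_{w,y}\le15\epsilon$.
\end{lemma}
\begin{proof}
We fix $w$ and omit it from the notation. By \eqref{eq:completeness}, the numbers $\alpha_y\beta_y$ form a probability distribution, whose expectation we denote by $\mean$. Leaves with $\alpha_y\beta_y=0$ contribute to none of the sums below. For the other leaves define the $D\times D$ matrices
\begin{equation}
X_y=A_yU/\sqrt{\alpha_y},\qquad Y_y=\overline{B_yV}/\sqrt{\beta_y},
\end{equation}
where the bar denotes entrywise conjugation. Then $\norm[2]{X_y}=\norm[2]{Y_y}=1$. After multiplying $X_y$ by a phase, we may assume that $\eta_y=\tau(X_yY_y^*)\in[0,1]$.

On the input $\psi_w\otimes\Phi_K$, the output vector at $y$ is $\sqrt{\alpha_y\beta_y}(X_yY_y^*\otimes I)\Phi_D$, up to a phase. Its squared norms sum to $1$. The squared fidelity with $\Phi_D$ is at least $1-\epsilon^2$ on average over the $25$ components, and hence at least $1-25\epsilon^2$ for each of them. These two facts read
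\begin{equation}
\mean\norm[2]{X_yY_y^*}^2=1,\qquad\mean\eta_y^2\ge1-25\epsilon^2.
\end{equation}
Since $\eta_y\ge\eta_y^2$, it follows that
\begin{equation}
\mean\norm[2]{X_y-Y_y}^2=\mean\norm[2]{X_yY_y^*-I}^2=2-2\mean\eta_y\le50\epsilon^2.
\end{equation}
The matrices $X_y^*X_y$ and $X_yX_y^*$ have the same eigenvalues, and
\begin{equation}
X_yX_y^*-I=X_y(X_y-Y_y)^*+(X_yY_y^*-I).
\end{equation}
The Cauchy--Schwarz inequality now gives
\begin{equation}
\sum_y\beta_yd^A_y=\mean\norm[1]{X_y^*X_y-I}\le\mean\norm[2]{X_y-Y_y}+\mean\norm[2]{X_yY_y^*-I}\le2\sqrt{50}\,\epsilon\le15\epsilon.
\end{equation}
The second bound follows by exchanging $X_y$ and $Y_y$.
\end{proof}

The tags enter in the next lemma. If four of them are still possible at a leaf, then Bob's operator must be nearly proportional to an isometry on a space of dimension $3K$. His output has dimension only $2K$.

\begin{lemma}\label{lem:leaves}
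$\sum_y\big(\Gamma_1(P_y)+\Gamma_2(P_y)+\Gamma_3(P_y)\big)=O(\epsilon)$.
\end{lemma}
\begin{proof}
By \eqref{eq:diagonal},
\begin{equation}
\Gamma_1(P_y)\le4\sum_{w=1}^{20}\big(\beta_{w,y}d^A_{w,y}+\alpha_{w,y}d^B_{w,y}\big),
\end{equation}
so the claim for $\Gamma_1$ follows from Lemma~\ref{lem:isometric}.

Let $\mathcal{S}=\lspan\{\ket0\}\oplus\mathcal{T}$, and let $\Delta_y$ be the compression of $B_y^*B_y-v_y(0)I$ to $\mathcal{S}\otimes\complexes^K$. This space has dimension $3K$, while $B_y$ has rank at most $2K$. Hence $-v_y(0)$ is an eigenvalue of $\Delta_y$ with multiplicity at least $K$, and
\begin{equation}\label{eq:rank}
v_y(0)\le2\norm[1]{\Delta_y}.
\end{equation}
For $w=20+x$ the range of $V_w$ lies in $\mathcal{S}\otimes\complexes^K$, and \eqref{eq:diagonal} gives
\begin{equation}\label{eq:compression}
\norm[1]{V_w^*\Delta_yV_w}\le d^B_{w,y}+|\beta_{w,y}-v_y(0)|\le2d^B_{w,y}.
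\end{equation}

Let $J\subseteq\{1,\ldots,5\}$ have four elements. The operators $\ketbra00$, $\ketbra{0}{t_x}$, $\ketbra{t_x}{0}$ and $\ketbra{t_x}{t_x}$ with $x\in J$ span all operators on $\mathcal{S}$. Each of the nine $K\times K$ blocks of $\Delta_y$ is therefore a linear combination of the $K\times K$ blocks of the matrices $V_{20+x}^*\Delta_yV_{20+x}$, $x\in J$, with coefficients that depend only on $J$. The trace norm of a block matrix is at least that of any block, and at most the sum over the blocks. Thus there is an absolute constant $C$ such that
\begin{equation}\label{eq:tomography}
\norm[1]{\Delta_y}\le C\sum_{x\in J}\norm[1]{V_{20+x}^*\Delta_yV_{20+x}}.
\end{equation}

Order the five numbers $u_y(e_x)$, counting multiplicities. Let $m_y$ be the second smallest, and let $J$ index the four largest. For $x\in J$ we have $m_y\le u_y(e_x)\le2\alpha_{20+x,y}$. Combining \eqref{eq:rank}, \eqref{eq:compression} and \eqref{eq:tomography} with Lemma~\ref{lem:isometric}, we obtain
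\begin{equation}\label{eq:twoexcluded}
\sum_ym_yv_y(0)\le8C\sum_{w=21}^{25}\sum_y\alpha_{w,y}d^B_{w,y}=O(\epsilon).
\end{equation}

One of the $q_l$ is the normalized difference of the two vectors $e_x$ on which $u_y$ is smallest. It satisfies $u_y(q_l)\le2m_y$, so $\Gamma_3(P_y)\le2m_yv_y(0)$. Finally, let $x$ minimize $u_y(e_x)$ and write
\begin{equation}
p=\sqrt5\,e_x-\sqrt{\frac25}\sum_{x'\neq x}\frac{e_x-e_{x'}}{\sqrt2}.
\end{equation}
The squares of the five coefficients sum to $33/5<7$. The Cauchy--Schwarz inequality gives $u_y(p)\le7m_y+7\sum_lu_y(q_l)$, so $\Gamma_2(P_y)\le7m_yv_y(0)$. The claims for $\Gamma_2$ and $\Gamma_3$ now follow from \eqref{eq:twoexcluded}.
\end{proof}

So far we have only used that the Kraus operators are products. The last lemma uses that the parties act in turns. We stop the protocol when a likelihood ratio reaches a fixed threshold, splitting a measurement if it would overshoot. This device comes from the study of nonlocality without entanglement \cite{bennett1999,kleinmann2011,childs2013}.

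\begin{lemma}\label{lem:tree}
$\sum_y\big(\Gamma_1(P_y)+\Gamma_2(P_y)+\Gamma_3(P_y)\big)\ge1/800$.
\end{lemma}
\begin{proof}
Let $\delta=1/200$ and $\phi(u)=u(h)-\delta u(g)$. We first show that a product table $R=u\otimes v$, with $u,v\ge0$, satisfies
\begin{align}
R(g,1)&\le800\big(\Gamma_1(R)+\Gamma_3(R)\big) &&\text{if }\phi(u)\ge0,\label{eq:above}\\
R(g,1)&\le800\big(\Gamma_1(R)+\Gamma_2(R)\big) &&\text{if }\phi(u)=0.\label{eq:threshold}
\end{align}
We may assume that $R(g,1)>0$ and, by homogeneity, that $u(g)=v(1)=1$. We may also assume that $\Gamma_1(R)\le\delta/2$, since otherwise both inequalities hold. For $w\le20$ the vector $a_w^1$ is $g$ or $h$, so $u(a_w^1)\ge\delta$. Therefore
\begin{equation}
\sum_{w=1}^{20}|v(w)-v(w-1)|\le\frac{\Gamma_1(R)}{\delta}\le\frac12,
\end{equation}
and $v(j)\ge1/2$ for $0\le j\le20$. This in turn gives $|u(a_w^0)-u(a_w^1)|\le\Gamma_1(R)\le\delta/2$ for $w\le20$. In particular,
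\begin{equation}
u(p)\ge1-\frac\delta2,\qquad|u(q_l)-u(h)|\le\frac\delta2\quad(1\le l\le10).
\end{equation}
Hence $\Gamma_3(R)\ge\delta/4=1/800$, which is \eqref{eq:above}. If $u(h)=\delta$, then also $\Gamma_2(R)\ge\frac12(1-\frac\delta2-105\delta)>\frac15$, which gives \eqref{eq:threshold}.

Next we regroup the leaves. We claim that for every node $\nu$ with $\phi(u_\nu)>0$ there is a finite family of product tables
\begin{equation}\label{eq:regrouping}
R=u\otimes v=\sum_y\theta_{R,y}P_y,\qquad\theta_{R,y}\ge0,\qquad\sum_R\theta_{R,y}=1,
\end{equation}
where $y$ ranges over the leaves below $\nu$, such that each $R$ is of one of two kinds. Either $\phi(u)=0$, or $\phi(u)>0$ and only one coefficient $\theta_{R,y}$ is nonzero.

The proof is by induction from the leaves. At a leaf we take its own table. If Bob measures at $\nu$, then all children have the same $u$, and we take the union of their families. Suppose that Alice measures at $\nu$. Let $u_+$ be the sum of $u_\mu$ over the children with $\phi(u_\mu)>0$, and let $u_-$ be the sum over the other children. Since $\phi(u_-)\le0<\phi(u_-+u_+)$, there is a $\theta\in[0,1)$ with $\phi(u_-+\theta u_+)=0$. We take the table $(u_-+\theta u_+)\otimes v_\nu$, which is of the first kind, together with the families of the children with $\phi(u_\mu)>0$, multiplied by $1-\theta$. This proves the claim.

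At the root $\phi=1-\delta>0$, so the claim applies, and $\sum_RR(g,1)=1$. We use \eqref{eq:threshold} for the tables of the first kind and \eqref{eq:above} for those of the second kind. By subadditivity and \eqref{eq:regrouping}, $\sum_R\Gamma_j(R)\le\sum_y\Gamma_j(P_y)$ for $j=1,2$. By homogeneity, the sum of $\Gamma_3(R)$ over the tables of the second kind is at most $\sum_y\Gamma_3(P_y)$. Summing the inequalities proves the lemma.
\end{proof}

Lemmas~\ref{lem:leaves} and~\ref{lem:tree} together prove Proposition~\ref{prop:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts \ref{it:formation} and \ref{it:distillation} are \eqref{eq:formation} and Proposition~\ref{prop:distillation} with $L=1$. They give $E_C(\rho)\le1$ and, with $\ell=\lceil\sqrt n\rceil$, also $E_D(\rho)\ge1$. Since $E_D\le E_C$, both are equal to $1$. By \ref{it:formation},
\begin{equation}
\rho\otimes\EPR^{\otimes(n+m-1)}\loccto\rho^{\otimes n}\otimes\EPR^{\otimes m},
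\end{equation}
so \ref{it:gap} follows from Proposition~\ref{prop:gap} with $K=2^{n+m-1}$.

Suppose that $\rho^{\otimes n}\otimes\EPR^{\otimes m}$ were flagged, with an ensemble $(r_j,\chi_j)_j$ in which all $r_j>0$. This state has entanglement cost $n+m$, and it is a mixture of vectors of Schmidt rank at most $2^{n+m}$. The latter property is preserved by LOCC, by limits and by local projections. Every $\chi_j$ therefore has Schmidt rank at most $2^{n+m}$. Their mean entropy of entanglement is $n+m$, so each of them is locally equivalent to $\EPR^{\otimes(n+m)}$. The transformation in \ref{it:gap} would then be possible for every $\epsilon>0$, a contradiction.
\end{proof}

\section{Many parties}\label{sec:many}

In $\rho_L$ the tags belong to $L$ different parties, who cannot measure them jointly. We will see that each pair then reduces the coherence between the two branches of the GHZ state by a constant factor. The following lemma multiplies these factors, although the pairs may communicate with each other.

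\begin{lemma}\label{lem:product}
For $s=1,\ldots,L$, let $\gamma_s$ be a nonnegative function on operators from the input space to the output space of the $s$th pair. Suppose that $\sum_y\gamma_s(T_y)\le\lambda_s$ for the Kraus operators $T_y$ of every protocol of that pair. Then the Kraus operators $T_{1,y}\otimes\cdots\otimes T_{L,y}$ of every protocol of all $2L$ parties satisfy
\begin{equation}
\sum_y\prod_{s=1}^L\gamma_s(T_{s,y})\le\prod_{s=1}^L\lambda_s.
\end{equation}
\end{lemma}
\begin{proof}
Let $W_s(T)$ be the supremum of $\sum_y\gamma_s(T_yT)$ over the protocols of the $s$th pair from the codomain of $T$ to the output space. Then $W_s(I)\le\lambda_s$, and $\gamma_s\le W_s$ wherever $\gamma_s$ is defined. If one party of the pair measures with Kraus operators $M_j$, then $\sum_jW_s(M_jT)\le W_s(T)$, because the continuation can be chosen separately for each outcome. Such a measurement does not change the operators of the other pairs. Hence the value of $\prod_sW_s(T_{s,\nu})$ at a node $\nu$ is at least the sum of its values at the children. Comparing the root with the leaves proves the lemma.
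\end{proof}

For $i,i'\in\{0,1\}$ let $X_{ii'}=\frac1{25}\sum_w\ketbra{\xi_w^i}{\xi_w^{i'}}$. For strings $\kappa,\kappa'\in\{0,1\}^{n+m}$ consider the operator of one pair
\begin{equation}
X_{\kappa\kappa'}=\bigotimes_{j=1}^nX_{\kappa_j\kappa'_j}\otimes\bigotimes_{j=n+1}^{n+m}\ketbra{\kappa_j\kappa_j}{\kappa'_j\kappa'_j}.
\end{equation}
The labels of different pairs are independent, so
\begin{equation}\label{eq:expansion}
\rho_L^{\otimes n}\otimes\GHZ^{\otimes m}=2^{-n-m}\sum_{\kappa,\kappa'}X_{\kappa\kappa'}^{\otimes L}.
\end{equation}
Let each party output $r$ qubits. For an operator $T$ of one pair, define the matrix
\begin{equation}
M^{\kappa\kappa'}(T)=\big(\bra{oo}TX_{\kappa\kappa'}T^*\ket{o'o'}\big)_{o,o'\in\{0,1\}^r}.
\end{equation}
We write $|M|_2$ for the Euclidean norm of the entries of a matrix, and $|M|_\infty$ for their largest absolute value. We may assume that the constant in Theorem~\ref{thm:main} satisfies $c\le1/2$, and we set $\lambda=1-2c^2$.

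\begin{lemma}\label{lem:coherence}
The Kraus operators $T_y$ of every protocol of one pair satisfy
\begin{equation}
\sum_y|M^{\kappa\kappa'}(T_y)|_\infty\le\sum_y|M^{\kappa\kappa'}(T_y)|_2\le1.
\end{equation}
If $\kappa_j\neq\kappa'_j$ for some $j\le n$, then the first sum is at most $\lambda$.
\end{lemma}
\begin{proof}
The operator $X_{\kappa\kappa'}$ is an average of operators $\ketbra{\zeta}{\zeta'}$ with unit vectors $\zeta,\zeta'$. Each of them contributes at most $\sum_y\norm{T_y\zeta}\norm{T_y\zeta'}\le1$. This proves the first claim.

For the second, we may assume that $\kappa_j=0$ and $\kappa'_j=1$, since exchanging the strings replaces the matrix by its adjoint. Write $\kappa^0=\kappa$ and $\kappa^1=\kappa'$. We construct a distillation protocol for one copy of $\rho=\frac12\sum_{i,i'}X_{ii'}$, which is placed in position $j$.

Alice and Bob coherently copy the index $i$ of the summand $\mathcal{A}_i$, respectively $\mathcal{B}_i$, into new control qubits. They choose shared uniform labels for the other $n-1$ copies. Controlled on these qubits, they locally prepare in all positions other than $j$ the product vectors prescribed by $\kappa^i$. After they discard the labels, the state is
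\begin{equation}
\frac12\sum_{i,i'}\ketbra{ii}{i'i'}\otimes X_{\kappa^i\kappa^{i'}}.
\end{equation}
They run the given protocol on the second factor. At the leaf $y$, let $(o,o')$ be the position of an entry of $M^{\kappa\kappa'}(T_y)$ with the largest absolute value. Controlled on the value $1$ of their qubit, both parties apply a permutation of the output basis that maps $\ket{o'}$ to $\ket o$. They measure the output registers in this basis and announce the results. Alice then applies a phase to her control qubit, which makes the coefficient of $\ketbra{00}{11}$ nonnegative.

The result $(o,o)$ contributes $\frac12|M^{\kappa\kappa'}(T_y)|_\infty$ to this coefficient. The control qubits remain supported on $\lspan\{\ket{00},\ket{11}\}$, so their squared fidelity with $\EPR$ is at least
\begin{equation}
\frac12+\frac12\sum_y|M^{\kappa\kappa'}(T_y)|_\infty.
\end{equation}
By Theorem~\ref{thm:main}\ref{it:gap}, applied to one copy with no borrowed pairs, this is at most $1-c^2$.
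\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The first two parts are \eqref{eq:formation} and Proposition~\ref{prop:distillation}. For \ref{it:manygap}, let $\sigma$ be the output of a protocol with Kraus operators $T_{1,y}\otimes\cdots\otimes T_{L,y}$. By \eqref{eq:expansion},
\begin{equation}
F(\sigma,\GHZ^{\otimes r})^2=2^{-r-n-m}\sum_{\kappa,\kappa'}\sum_y\sum_{o,o'}\prod_{s=1}^LM^{\kappa\kappa'}(T_{s,y})_{o,o'}.
\end{equation}
The Cauchy--Schwarz inequality bounds the absolute value of the innermost sum by
\begin{equation}
|M^{\kappa\kappa'}(T_{1,y})|_2\,|M^{\kappa\kappa'}(T_{2,y})|_2\prod_{s=3}^L|M^{\kappa\kappa'}(T_{s,y})|_\infty.
\end{equation}
By Lemmas~\ref{lem:product} and~\ref{lem:coherence}, the sum of this expression over $y$ is always at most $1$. It is at most $\lambda^{L-2}$ unless $\kappa$ and $\kappa'$ agree in the first $n$ positions. Of the $2^{2n+2m}$ pairs of strings, $2^{n+2m}$ agree in these positions. Therefore
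\begin{equation}
F(\sigma,\GHZ^{\otimes r})^2\le2^{-r-n-m}\big(2^{n+2m}+2^{2n+2m}\lambda^{L-2}\big),
\end{equation}
which is \eqref{eq:manybound}.
\end{proof}

\begin{remark}
One can add further parties, each holding $\ket i$ in the $i$th term of \eqref{eq:components}. The protocols of Section~\ref{sec:reversible} still apply. So do the impossibility results, since grouping the new parties with one of the Bobs gives back the original states up to local isometries. Theorem~\ref{thm:main}\ref{it:formation}--\ref{it:gap} therefore has a counterpart, with GHZ states in place of EPR pairs, for every number $k\ge2$ of parties.
\end{remark}

\section{Concluding remarks}

The set of states on which all asymptotic entanglement measures agree is strictly larger than the set of flagged states. For our example the preparation is optimal on a single copy, in accordance with \cite{characterizing2026}, but no finite number of copies can be distilled without loss. Our protocol erases the tags instead of reading them. We have not characterized all reversible states, and we list some questions that remain.
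\begin{itemize}
\item A corrected conjecture has to allow for Lemma~\ref{lem:erasure}. Can every reversible bipartite state be distilled at the optimal rate by combining single-copy measurements, state merging at zero conditional entropy, and pure state concentration?
\item We made no attempt to minimize the dimensions. Reversible states with a local dimension at most $3$ are classified in \cite{characterizing2026}, while our smaller dimension is $13$. What is the smallest system with a reversible state that is not flagged?
\item Is there a bipartite analogue of Theorem~\ref{thm:many}, i.e.\ are there states with $E_D=E_C=1$ whose best single-copy squared EPR fidelity is arbitrarily close to $1/2$? Our amplification does not survive grouping the parties into two, since Bob can then measure all the tags jointly.
\item The protocol loses $O(\log(1/\epsilon))$ EPR pairs at error $\epsilon$, and we have only shown that some loss is necessary. Is this dependence optimal? In particular, is the zero-error distillable entanglement of $\rho$ strictly smaller than $1$?
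\end{itemize}

\end{document}
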